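# Locally Private Halfspace Learning With Optimal, Cubic Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In locally private learning, each user holds one example and randomizes everything it sends to the server. Halfspaces have been known to be learnable in this model from polynomially many users since 2008, but the optimal polynomial has not been determined. We show that

$$\Theta\!\left(\frac{d^3\log(1/\rho)}{\alpha^2\varepsilon^2}\right)$$

users are necessary and sufficient, where $d$ is the dimension, $\alpha$ the error, $\varepsilon\le1$ the privacy parameter and $\rho$ the margin. This holds for all large $d$ and all margins from polynomially small to doubly exponentially small. The upper bound is attained by a proper, polynomial-time protocol in which each user sends one bit about a normalized gradient. It extends to general convex feasibility. The lower bound holds for improper, computationally unbounded and fully interactive protocols. It shows that a learner can be forced to acquire order $d^2\log(1/\rho)$ bits about the geometry of the features, although the target has only $d$ parameters.

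**Index Terms.** Local differential privacy (LDP), halfspaces, sample complexity, normalized gradient, statistical queries

## I. Introduction

Local differential privacy lets a server learn from users who do not trust it. Since every message is randomized, the main cost is the number of users. Kasiviswanathan et al. [1] proved that locally private learning is polynomially equivalent to learning from statistical queries (SQ) [2]. This identifies the learnable classes, but does not say how many users a given class needs.

Halfspaces are a basic case of that question. Without privacy, a number of examples linear in the dimension $d$ suffices. With a trusted curator, order $d\log(1/\rho)/(\alpha\varepsilon)$ examples suffice, by the exponential mechanism over a net [1]. In many estimation problems, local privacy multiplies the non-private sample size by $d/\varepsilon^2$, which suggests a quadratic answer in the local model.

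We prove that the answer is cubic. A private message is informative only when the quantity it describes has been scaled properly. When the features are ill conditioned, the server must learn this scaling as well, and the scaling has order $d^2$ parameters. Our protocol learns the scaling and the classifier together. Our lower bound shows that the cost of the scaling cannot be avoided.

### A. Related Works

Polynomial upper bounds follow by combining [1] with SQ implementations of rescaled Perceptron algorithms [3]–[5]. SQ methods for convex optimization are developed in [6]. Non-interactive protocols are much weaker [7], [8], although distributional assumptions and public data help them [9].

For interactive protocols, the information bounds of [10], [11] give the factor $d/\varepsilon^2$ mentioned above. Protocols that return to the same user many times can be exponentially stronger than those that do not [12]. To our knowledge, no superquadratic lower bound was known for interactive halfspace learning, and the exponent of $d$ was open.

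With a trusted curator, efficient private linear feasibility is studied in [13]–[15], where the loss has been reduced to nearly quadratic in $d$. Those guarantees do not apply to the local model.

We use several earlier ideas. Our protocol is a stochastic form of the ellipsoid method [16], with the vector randomizer of [10]. Normalizing a local gradient before noisy transmission appears in [17]. Rescaling by normalized outer products appears in [18], and normalization in a privately learned norm is used for regression in [19]. Charging robustly independent directions against information about a random matrix follows the memory lower bound of [20]. Our use of large Fourier coefficients is in the spirit of Chang's lemma [21].

### B. Contributions and Outline

- **A one-bit protocol with cubic sample complexity:** Writing $L=\ln(8/\rho)$, we learn a halfspace from $O(d^2(d+\ln L)L/(\alpha\varepsilon)^2)$ users. Each user speaks once. The same bound holds for arbitrary convex constraints accessed through separating directions.
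- **A matching lower bound:** For large $d$ and $\rho\le(\alpha\varepsilon/d)^{60}$, any protocol needs $\Omega(d^3L/(\alpha\varepsilon)^2)$ users, even with an average of $2^d$ messages per user. The two bounds agree up to a constant whenever $L\le e^d$.
- **A tradeoff for statistical queries:** The lower bound yields a cubic tradeoff between the number and the tolerance of the queries.

Section II defines the model. Section III analyzes the protocol, Section IV proves the lower bound, and Section V concludes. The lemmas are proved in the appendices.

## II. System Model

There are $n$ users and one server. User $i$ holds an example $z_i=(x_i,y_i)$ with $x_i\in\mathbb R^d\setminus\{0\}$ and $y_i\in\{\pm1\}$. The examples are drawn independently from an unknown distribution $P$. The error of a classifier $\hat c$ is $\Pr_P[\hat c(x)\ne y]$.

We write $P\phi=\mathbb E_{z\sim P}\,\phi(z)$ and $L=\ln(8/\rho)$. Throughout, $\varepsilon,\rho\in(0,1]$ and $\alpha\in(0,1/10]$.

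**Assumption 1 (Margin).** There is a unit vector $w^*$ such that $y\langle w^*,x\rangle\ge\rho\|x\|$ almost surely.

Our protocol needs only the following more general condition.

**Assumption 2 (Common Ball).** Each example determines a convex set $\mathcal C(z)\subseteq\mathbb R^d$. Almost surely, this set contains a fixed open ball $\mathcal B$ of radius $\rho$ whose center has norm at most one. Given $w\notin\mathcal C(z)$, the user can compute $a\ne0$ such that

$$\langle a,w'-w\rangle\ge0\qquad\text{for all }w'\in\mathcal C(z).$$

Assumption 1 implies Assumption 2, with $\mathcal C(z)=\{w:y\langle w,x\rangle>0\}$ and $a=yx$. If $\mathcal C(z)$ is a sublevel set of a convex loss, then $a$ can be a negative subgradient.

A protocol repeats the following steps $T$ times.

- **Step 1 (Request):** Using public coins and the earlier messages, the server selects a user and a randomized map.
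- **Step 2 (Response):** The user applies the map to its example, obtaining a message from a countable alphabet.
- **Step 3 (Broadcast):** The message is appended to the public transcript.

A user may be selected repeatedly. The output is any classifier determined by the transcript and the coins. The protocol is **$\varepsilon$-LDP** if, for every value of the coins, replacing one example changes the probability of each transcript by a factor of at most $e^\varepsilon$.

Fix the coins, and let $\pi$ be a transcript prefix of positive probability. Given the examples, its probability is a product of $n$ factors, of which the $i$th depends only on $z_i$. Privacy passes to prefixes, so each factor varies by a ratio of at most $e^\varepsilon$. Dividing each factor by its infimum and averaging over the examples gives

$$p_P(\pi)=c(\pi)\prod_{i=1}^n\bigl(1+\bar\varepsilon\,P\phi_{i,\pi}\bigr),\qquad \bar\varepsilon=e^\varepsilon-1\le2\varepsilon. \tag{1}$$

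Here $c(\pi)$ and the $[0,1]$-valued functions $\phi_{i,\pi}$ do not depend on $P$. We call these functions the **tests** of $\pi$. All tests are initially zero, and a message changes only one of them. Hence the prefixes of a transcript have at most $T$ nonzero tests in total.

## III. Convergence Analysis

### A. The Protocol

The server maintains an affine map $\Phi_t(w)=A_tw+c_t$, which represents the ellipsoid $\{w:\|\Phi_t(w)\|\le1\}$. Its center is $w_t=-A_t^{-1}c_t$. Set

$$\Lambda=d+2\ln L+10,\qquad \eta=\frac{\alpha\varepsilon}{2\cdot10^4\Lambda d},\qquad \lambda=96\Lambda\eta^2,\qquad n=\left\lceil\frac{200dL}{\eta\alpha\varepsilon}\right\rceil. \tag{2}$$

**Algorithm 1.** Start with $\Phi_1(w)=w/4$. For $t=1,\dots,n$:

1. The server publishes $\Phi_t$ and a fresh matrix $G_t$, uniform on the Frobenius sphere of radius $\sqrt{d(d+1)}$ in $\mathbb R^{d\times(d+1)}$.
2. If $w_t\in\mathcal C(z_t)$, user $t$ sets $V_t=0$. Otherwise it computes a separating vector $a$ and sets
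$$u=\frac{A_t^{-\top}a}{\|A_t^{-\top}a\|},\qquad V_t=\frac1{\sqrt2}\,\bigl[\,uu^\top,\ -u\,\bigr].$$
3. The user sends $b_t\in\{\pm1\}$ with mean $\tanh(\varepsilon/2)\operatorname{sign}\langle G_t,V_t\rangle$, where $\operatorname{sign}0=0$.
4. With $Y_t=b_tG_t$, the server updates
$$\Phi_{t+1}(w)=(1-\lambda)\Phi_t(w)+\eta Y_t\begin{pmatrix}\Phi_t(w)\\1\end{pmatrix}.$$

Finally, output $w_t$ for a uniformly random $t\in\{1,\dots,n\}$.

### B. Containment and Volume

The first lemma shows that a feasible point is unlikely to leave the ellipsoid.

**Lemma 1.** For every $w\in\mathcal B$, the probability that $\|\Phi_t(w)\|>1$ for some $t\le n+1$ is at most $1/40$.

*Proof:* See Appendix A.

The second shows that errors shrink the ellipsoid. Put $e_t=\Pr_{z\sim P}[w_t\notin\mathcal C(z)]$ and $\bar e=\frac1n\sum_te_t$.

**Lemma 2.** Every $A_t$ has positive determinant. With probability at least $9/10$,

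$$\ln\frac{\det A_{n+1}}{\det A_1}\ge n\eta\varepsilon\left(\frac{\bar e}{6}-\frac{\alpha}{100}\right).$$

*Proof:* See Appendix A.

**Theorem 1.** Algorithm 1 is $\varepsilon$-LDP and uses

$$n=O\!\left(\frac{d^2(d+\ln L)L}{\alpha^2\varepsilon^2}\right)$$

users. Each step takes one separation call and $O(d^3)$ arithmetic operations. Under Assumption 2, with probability at least $3/4$, its output $\hat w$ satisfies $\Pr_{z\sim P}[\hat w\notin\mathcal C(z)]\le\alpha$.

*Proof:* Each user sends one bit, and each value of the bit has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$. This gives privacy.

By Lemma 1, Fubini's theorem and Markov's inequality, the last ellipsoid contains at least half the volume of $\mathcal B$ with probability at least $19/20$. In that case $\rho^d\det A_{n+1}\le2$, so

$$\ln\frac{\det A_{n+1}}{\det A_1}\le d\ln\frac4\rho+\ln2\le dL\le\frac{n\eta\varepsilon\alpha}{200}.$$

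Together with Lemma 2, this gives $\bar e\le0.09\alpha$. At most a tenth of the iterates then have $e_t>\alpha$. The total failure probability is at most $1/20+1/10+1/10=1/4$. ∎

**Remark 1.** The normalized vectors of different users can cancel, so their mean need not give a useful cut. Their outer products $uu^\top$ cannot cancel, because each has trace one. This is why no bound on the angles between users' gradients is needed.

## IV. Minimal Number of Users

**Theorem 2.** There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\rho\le(\alpha\varepsilon/d)^{60}$. Suppose an $\varepsilon$-LDP protocol with $n$ users and $T\le2^dn$ messages achieves error at most $\alpha$ with probability at least $1/2$ under every $P$ satisfying Assumption 1. Then

$$n\ge\frac{c\,d^3L}{\alpha^2\varepsilon^2}.$$

### A. The Hard Distributions

Set

$$m=\lfloor(d-1)/61\rfloor,\qquad k=30m,\qquad r=\lfloor m/400\rfloor,\qquad h=\rho^{-1/6}.$$

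Since $rk^2\ln h=\Theta(d^3L)$, it suffices to derive a contradiction from

$$n\le10^{-4}\,\frac{rk^2\ln h}{\alpha^2\varepsilon^2}. \tag{3}$$

Assume (3) from now on. We have $h\ge(d/(\alpha\varepsilon))^{10}$ and $\ln h\le5h^{1/5}$, so $n\le\sqrt h/2000$. For large $d_0$ it follows that

$$2000nm\le h,\qquad 2T\le h^m. \tag{4}$$

Draw a matrix $B\in\mathbb R^{m\times2k}$ with independent $N(0,h^4)$ entries, and an independent uniform unit vector $\theta\in\mathbb R^m$. Given these, draw three independent vectors:

- $s\in\mathbb R^{2k}$ is standard Gaussian, conditioned on $\|s\|^2\le4k$. Its density is at most twice the Gaussian density.
- $e\in\mathbb R^m$ is uniform on the sphere of radius $100m$, conditioned on $|\langle\theta,e\rangle|\ge5\sqrt m$.
- $\zeta\in\mathbb R^m$ has independent coordinates, each a sum of four independent uniform variables on $[-1,1]$.

Let $H_{B,\theta}$ be the law of

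$$x=(s,\ Bs+e+\zeta,\ 0,\dots,0),\qquad y=\operatorname{sign}\langle\theta,e\rangle.$$

Let $z_0$ be the last standard basis vector with label $+1$, and define

$$P_{B,\theta}=10\alpha H_{B,\theta}+(1-10\alpha)\delta_{z_0}.$$

The large term $Bs$ masks the vector $e$ that determines the label. Call $B$ **regular** if $\|B\|_F\le10dh^2$. By Markov's inequality, this has probability at least $0.99$.

**Lemma 3.** If $B$ is regular, then $P_{B,\theta}$ satisfies Assumption 1 and $\|x\|\le h^3$ almost surely. If a classifier has error at most $\alpha$ under both $P_{B,\theta}$ and $P_{B,\theta'}$, then $\langle\theta,\theta'\rangle\ge1/2$.

*Proof:* See Appendix B.

With probability at least $0.49$, therefore, $B$ is regular and the protocol succeeds. Fix public coins for which this remains true.

### B. The Directions Seen by a Transcript

We next describe the directions in which a test can see through the mask. Define

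$$\Gamma=h^{-3}\mathbb Z^m,\qquad \kappa(\xi)=\prod_{a=1}^m\left(\frac{\sin\xi_a}{\xi_a}\right)^2,\qquad K=\sum_{\xi\in\Gamma}\kappa(\xi).$$

The characteristic function of $\zeta$ is $\kappa^2$. Comparison with an integral gives

$$K\le\left(1+2\int_0^\infty\min\{1,h^6/t^2\}\,dt\right)^m=(1+4h^3)^m\le h^{4m}. \tag{5}$$

For a test $\phi$ and a label $y$, restrict $v\mapsto\phi((s,v,0),y)$ to $[-\pi h^3,\pi h^3)^m$ and extend it periodically. Let $\phi_{y,\xi}(s)$ be its Fourier coefficient at $\xi\in\Gamma$, so that $|\phi_{y,\xi}(s)|\le1$. Put

$$f_{\phi,y,\xi}(\omega)=\mathbb E_s\bigl[\phi_{y,\xi}(s)\,e^{\mathrm i\langle\omega,s\rangle}\bigr].$$

Call $\xi$ **heavy** for $\phi$ if, for some label $y$,

$$\kappa(\xi)\,\bigl|f_{\phi,y,\xi}(B^\top\xi)\bigr|>\frac1{hK}. \tag{6}$$

A sequence of vectors is **separated** if each is at distance greater than $1/h$ from the span of its predecessors. Let $\mathcal E$ be the event that there is a separated sequence of $r$ frequencies, each heavy for a test of some prefix of the transcript.

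**Lemma 4.** $\Pr[\mathcal E]\le0.07$.

*Proof:* See Appendix C.

The next lemma shows that the transcript is almost insensitive to directions orthogonal to the heavy frequencies. For fixed $B$, write $p_\theta$ for the transcript law under $P_{B,\theta}$.

**Lemma 5.** Let $B$ be regular and let $\pi$ be a prefix. Suppose every frequency that is heavy for a test of $\pi$ lies within $1/h$ of a subspace $W\subseteq\mathbb R^m$. If the unit vectors $\theta,\theta'$ have the same projection on $W$, then

$$|\ln p_\theta(\pi)-\ln p_{\theta'}(\pi)|\le1/2.$$

*Proof:* See Appendix D.

Fewer than $r$ directions do not suffice to find $\theta$, even when they are chosen adaptively.

**Lemma 6.** Given any regular $B$, the probability that the protocol succeeds and $\mathcal E$ does not occur is at most $5e^{-m/60}$.

*Proof:* See Appendix E.

*Proof of Theorem 2:* By Lemmas 4 and 6, the probability that $B$ is regular and the protocol succeeds is at most $0.07+5e^{-m/60}$. For large $d_0$ this is less than $0.49$. Hence (3) is false. ∎

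**Remark 2.** A statistical query asks for the mean of a bounded function to within a tolerance $\tau$. A sequence of $q$ such queries can be answered under $1$-LDP, with probability $0.9$, by randomized response from $O(q\tau^{-2}\ln(2q))$ users. Hence, for $d\ge d_0$ and $\rho\le(\alpha/d)^{60}$, every SQ learner with success probability $2/3$ satisfies

$$q\ln(2q)/\tau^2=\Omega(d^3L/\alpha^2).$$

**Remark 3.** We have not optimized the exponent $60$. Some smallness condition on $\rho$ is necessary, because a random projection removes the dependence on $d$ when the margin is large. Theorem 2 does not locate the transition between these regimes, and it is stated for pure LDP only.

## V. Conclusion

For large $d$, small margin and $\ln(8/\rho)\le e^d$, locally private halfspace learning takes $\Theta(d^3\log(1/\rho)/(\alpha\varepsilon)^2)$ users. A proper protocol with one bit per user attains this bound in polynomial time. Longer messages, exponentially many rounds, improper hypotheses and unlimited computation improve it by at most a constant factor. In the same regime, general convex feasibility has the same sample complexity as halfspace learning.

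## Appendix A: Proofs of Lemmas 1 and 2

All expectations in a step are conditional on the earlier steps. From (2),

$$\lambda\le\eta/2,\qquad 2\eta d\le1/2,\qquad 2\Lambda\eta^2\le1/8,\qquad \Lambda\lambda\le1,\qquad n\Lambda\lambda\le\Lambda L.$$

We first record three facts about $G=G_t$ and $Y=Y_t$.

**(i)** A nonnegative homogeneous polynomial of even degree has no larger expectation at $G$ than at a standard Gaussian matrix. Indeed, with $D=d(d+1)$, the Gaussian matrix has the law of $RG/\sqrt D$ for an independent radius $R$, and $\mathbb ER^{2j}\ge D^j$.

**(ii)** Since $Y=\pm G$ and $G$ is symmetric, $\mathbb E\psi(Y)\le2\mathbb E\psi(G)$ for every $\psi\ge0$.

**(iii)** We have $\|V_t\|_F\in\{0,1\}$. Rotation invariance therefore gives

$$\mathbb E[Y\mid z_t]=\gamma V_t,\qquad \gamma=\tanh(\varepsilon/2)\,\mathbb E|G_{11}|\ge\varepsilon/4.$$

For the inequality, $\tanh(\varepsilon/2)\ge0.46\varepsilon$. Also $\mathbb E|G_{11}|\ge1/\sqrt3$ by Hölder's inequality, since $\mathbb EG_{11}^2=1$ and $\mathbb EG_{11}^4\le3$.

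*Proof of Lemma 1.* Fix $w\in\mathcal B$. Write $v=\Phi_t(w)$ and $\bar v=(v,1)$, and suppose $\|v\|\le1$. With $X_1=v^\top Y\bar v$ and $X_2=\|Y\bar v\|^2$,

$$\|\Phi_{t+1}(w)\|^2\le(1-\lambda)\|v\|^2+2(1-\lambda)\eta X_1+\eta^2X_2. \tag{7}$$

If $V_t\ne0$, then $v=A_t(w-w_t)$ and Assumption 2 imply $0\le\langle u,v\rangle\le1$. Therefore

$$v^\top V_t\bar v=\langle u,v\rangle\bigl(\langle u,v\rangle-1\bigr)/\sqrt2\le0,$$

and $\mathbb EX_1\le0$ by (iii).

By (i), $\mathbb E\exp(a\,v^\top G\bar v)\le e^{a^2}$. Apply (ii) to the nonnegative quantity $e^{aX_1}-1-aX_1$. For $a\ge0$ this gives

$$\mathbb Ee^{aX_1}\le1+2(e^{a^2}-1)\le e^{2a^2}.$$

Similarly, for $0\le a\le1/8$, (i) gives $\mathbb E\exp(a\|G\bar v\|^2)\le(1-4a)^{-d/2}\le e^{4ad}$. Applying (ii) to $e^{aX_2}-1$ yields $\mathbb Ee^{aX_2}\le e^{8ad}$.

Let $\Psi_t=\exp(\Lambda\|\Phi_t(w)\|^2)$. By (7), Cauchy–Schwarz and $d\le\Lambda$,

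$$\mathbb E\Psi_{t+1}\le\Psi_t\exp\bigl(-\Lambda\lambda\|v\|^2+16\Lambda^2\eta^2+8\Lambda d\eta^2\bigr)\le\Psi_t\exp\bigl(\Lambda\lambda(\tfrac14-\|v\|^2)\bigr).$$

The expected increment is thus nonpositive if $\|v\|^2\ge1/4$, and at most $\Lambda\lambda e^{\Lambda/4}$ otherwise. Also $\Psi_1\le e^{\Lambda/4}$, since $\|w\|\le2$.

Stop the process when $\|\Phi_t(w)\|$ first exceeds one, at which point $\Psi_t>e^\Lambda$. The probability of stopping is at most

$$(1+\Lambda L)e^{-3\Lambda/4}\le(2\Lambda e^{-\Lambda/4})(Le^{-\Lambda/2})\le3e^{-5}<1/40.\qquad∎$$

*Proof of Lemma 2.* Let $Y_t^0$ consist of the first $d$ columns of $Y_t$. Then $A_{t+1}=(I+E_t)A_t$, where

$$E_t=\eta Y_t^0-\lambda I,\qquad \|E_t\|_F\le2\eta d\le1/2.$$

In particular, $\det(I+E_t)>0$. The squared moduli of the eigenvalues of $E_t$ sum to at most $\|E_t\|_F^2$. Expanding the logarithm at each eigenvalue gives

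$$\ln\det(I+E_t)\ge\operatorname{tr}E_t-\|E_t\|_F^2\ge\eta\operatorname{tr}Y_t^0-100\Lambda d\eta^2=\eta\left(\operatorname{tr}Y_t^0-\frac{\alpha\varepsilon}{200}\right). \tag{8}$$

By (iii), the conditional mean of $\operatorname{tr}Y_t^0$ is $\gamma e_t/\sqrt2\ge\varepsilon e_t/6$. Its conditional second moment is at most $2d$ by (ii). Chebyshev's inequality for martingale differences gives, with probability at least $9/10$,

$$\frac1n\sum_t\operatorname{tr}Y_t^0\ge\frac{\varepsilon\bar e}{6}-\sqrt{\frac{20d}{n}}\ge\frac{\varepsilon\bar e}{6}-\frac{\alpha\varepsilon}{200}.$$

Summing (8) proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Take $w=(-B^\top\theta,\ \theta,\ 0,\dots,0,1)$. On the support of $H_{B,\theta}$,

$$y\langle w,x\rangle=y\langle\theta,e+\zeta\rangle\ge5\sqrt m-4\sqrt m\ge1.$$

At $z_0$ the same quantity equals one. For regular $B$, both $\|w\|$ and $\|x\|$ are at most $20d^{3/2}h^2\le h^3$. The margin is therefore at least $h^{-6}=\rho$.

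For the second claim, let $e'$ be uniform on the sphere of radius $100m$, without conditioning. A coordinate of a uniform unit vector has density at most $\sqrt m/2$, so $\Pr[|\langle\theta,e'\rangle|<5\sqrt m]\le1/20$.

Error at most $\alpha$ under $P_{B,\theta}$ implies error at most $1/10$ under $H_{B,\theta}$. Hence

$$\Pr\bigl[\hat c(s,Bs+e'+\zeta,0)\ne\operatorname{sign}\langle\theta,e'\rangle\bigr]\le3/20.$$

If this also holds for $\theta'$, the two signs disagree with probability at most $3/10$. That probability equals the angle between $\theta$ and $\theta'$ divided by $\pi$. Thus $\langle\theta,\theta'\rangle\ge\cos(0.3\pi)>1/2$. ∎

## Appendix C: Proof of Lemma 4

**A reference experiment.** Given $(B,\theta)$, draw $k$ additional independent examples from $H_{B,\theta}$, generated by $(s_l,e_l,\zeta_l)$ for $l\le k$. Let $\hat H$ be their empirical distribution, and put

$$\hat P=10\alpha\hat H+(1-10\alpha)\delta_{z_0}.$$

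In the real experiment $\mathbb P$, the protocol runs on fresh examples from $P=P_{B,\theta}$. In the reference experiment $\mathbb Q$, it runs on independent examples from $\hat P$. Both are joint laws of $B$, $\theta$, the additional variables and the transcript. By (1),

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}\sum_{i=1}^n-\ln(1+\Delta_i),\qquad \Delta_i=\frac{\bar\varepsilon(\hat P\phi_i-P\phi_i)}{1+\bar\varepsilon P\phi_i},$$

where the $\phi_i$ are the tests of the complete transcript.

Under $\mathbb P$, the additional examples are independent of the transcript given $(B,\theta)$. Conditional on $B$, $\theta$ and the transcript, each $\Delta_i$ therefore has mean zero and variance at most

$$\frac{(2\varepsilon)^2(10\alpha)^2}{4k}=\frac{100\alpha^2\varepsilon^2}{k}.$$

Moreover $1+\Delta_i\ge e^{-\varepsilon}>1/3$, so

$$-\ln(1+\Delta_i)\le-\Delta_i+\frac{\Delta_i^2}{1+\Delta_i}\le-\Delta_i+3\Delta_i^2.$$

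With (3), we obtain

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{300n\alpha^2\varepsilon^2}{k}\le0.03\,rk\ln h. \tag{9}$$

**Heavy frequencies in the reference experiment.** Let $U=\operatorname{span}(s_1,\dots,s_k)^\perp$, which has dimension $k$ almost surely. Under $\mathbb Q$, condition on $\theta$, the additional variables, the restriction of $B$ to $U^\perp$, and the transcript. This fixes all tests. The transcript depends on $B$ only through the vectors $Bs_l$. Hence, in an orthonormal basis of $U$, the restriction of $B$ to $U$ still has independent $N(0,h^4)$ entries.

Fix $f=f_{\phi,y,\xi}$ and $\omega_0\in U^\perp$. Integrating out the component of $s$ in $U^\perp$ shows that $\omega\mapsto f(\omega_0+\omega)$ is the Fourier transform of a function on $U$. The modulus of that function is at most twice the standard Gaussian density on $U$. Plancherel's identity gives

$$\int_U|f(\omega_0+\omega)|^2\,d\omega\le4(2\pi)^k(4\pi)^{-k/2}=4\pi^{k/2}. \tag{10}$$

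Now fix a separated sequence $\xi_1,\dots,\xi_r\in\Gamma$, together with a test and a label for each term. Condition further on $B^\top\xi_1,\dots,B^\top\xi_{a-1}$. The projection of $B^\top\xi_a$ on $U^\perp$ is fixed. Its projection on $U$ is Gaussian with covariance

$$h^4\operatorname{dist}\bigl(\xi_a,\operatorname{span}(\xi_1,\dots,\xi_{a-1})\bigr)^2I\succeq h^2I.$$

Its density is thus at most $(2\pi h^2)^{-k/2}$. By (10),

$$\mathbb E|f(B^\top\xi_a)|^2\le4\cdot2^{-k/2}h^{-k}\le h^{-k}.$$

By Markov's inequality and $\kappa\le1$, the conditional probability that the $a$th term satisfies (6) is at most $\kappa(\xi_a)K^2h^{2-k}$.

Multiply these bounds over $a$, and sum over all choices of frequencies, nonzero tests and labels. By (4), (5) and $k=30m$,

$$\mathbb Q(\mathcal E)\le\bigl(2TK^3h^{2-k}\bigr)^r\le h^{(13m+2-k)r}\le h^{-rk/2}. \tag{11}$$

**Change of measure.** The data-processing inequality, applied to the indicator of $\mathcal E$, gives

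$$\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2.$$

From (9) and (11), $\mathbb P(\mathcal E)\le0.06+2\ln2/(rk\ln h)\le0.07$. ∎

## Appendix D: Proof of Lemma 5

We use Bernstein's inequality [22] in the following form. If $g(t)=\sum_jc_je^{\mathrm i\nu_jt}$, with $\sum_j|c_j|<\infty$ and real frequencies $|\nu_j|\le\nu$, then $\sup_{\mathbb R}|g'|\le\nu\sup_{\mathbb R}|g|$.

Fix a test $\phi$ of $\pi$ and a label $y$. Let $\tilde\phi_y$ be the periodic extension from Section IV-B, and define

$$F_y(v)=\mathbb E_{s,\zeta}\,\tilde\phi_y(s,Bs+v+\zeta)\in[0,1].$$

Convolution with the density of $\zeta$ produces a continuous function whose Fourier series converges absolutely, by (5). Therefore, for every $v$,

$$F_y(v)=\sum_{\xi\in\Gamma}\kappa(\xi)^2f_{\phi,y,\xi}(B^\top\xi)\,e^{\mathrm i\langle\xi,v\rangle}.$$

By (6), the terms that are not heavy have total modulus at most $\sum_\xi\kappa(\xi)/(hK)=1/h$. The sum of the heavy terms is consequently bounded by $2$ everywhere.

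Let $v'-v\perp W$. Along the line $t\mapsto v+t(v'-v)$, each heavy term has frequency at most $\|v'-v\|/h$ in absolute value. Bernstein's inequality gives

$$|F_y(v')-F_y(v)|\le\frac{2\|v'-v\|+2}{h}. \tag{12}$$

Since $\theta$ and $\theta'$ are unit vectors with the same projection on $W$, some orthogonal map $O$ fixes $W$ pointwise and sends $\theta$ to $\theta'$. If $(e,y)$ has the law associated with $\theta$, then $(Oe,y)$ has the law associated with $\theta'$. Also $Oe-e\perp W$ and $\|Oe-e\|\le200m$.

By Lemma 3, periodic extension does not change the test on the support of either distribution. So (12) yields

$$|H_{B,\theta}\phi-H_{B,\theta'}\phi|=\bigl|\mathbb E[F_y(e)-F_y(Oe)]\bigr|\le500m/h.$$

The same bound holds for the mixtures $P_{B,\theta}$ and $P_{B,\theta'}$. By (1) and (4),

$$|\ln p_\theta(\pi)-\ln p_{\theta'}(\pi)|\le1000nm/h\le1/2.\qquad∎$$

## Appendix E: Proof of Lemma 6

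Fix a regular $B$, and write $\pi_{\le j}$ for the first $j$ messages.

**Subspaces.** Start with $W_0=\{0\}$. After message $j$, enlarge $W_{j-1}$ as follows. While the dimension is below $r$ and the new test has a heavy frequency at distance greater than $1/h$ from the current subspace, adjoin the first such frequency in a fixed enumeration of $\Gamma$. Call the result $W_j$. It is determined by $\pi_{\le j}$.

The adjoined frequencies form a separated sequence. Outside $\mathcal E$, the dimension therefore stays below $r$, and Lemma 5 applies to $(\pi_{\le j},W_j)$ for every $j$.

Let $\theta_j$ be a unit vector with the same projection on $W_j$ as $\theta$, chosen as a function of $W_j$ and that projection only. Define a reference experiment in which $\theta$ is uniform and message $j$ is drawn from $p_{\theta_{j-1}}(\cdot\mid\pi_{\le j-1})$.

**Comparison with the real experiment.** Take a transcript outside $\mathcal E$. Partition $\{1,\dots,T\}$ into maximal intervals on which $W_{j-1}$ is constant. There are at most $r$ of them. On an interval $(a,b]$, we have $W_a=\dots=W_{b-1}$, and the ratio of real to reference probabilities is

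$$\frac{p_\theta(\pi_{\le b-1})}{p_{\theta_a}(\pi_{\le b-1})}\cdot\frac{p_{\theta_a}(\pi_{\le a})}{p_\theta(\pi_{\le a})}\cdot\frac{p_\theta(\pi_b\mid\pi_{\le b-1})}{p_{\theta_a}(\pi_b\mid\pi_{\le b-1})}.$$

By Lemma 5, each of the first two factors is at most $e^{1/2}$. The last is at most $e^{2\varepsilon}$ by (1), because only one test changes. Hence, for every $\theta$ and every transcript outside $\mathcal E$, the real probability is at most $e^{3r}$ times the reference probability.

**Success in the reference experiment.** For each transcript, choose a unit vector $\hat\theta$ such that the output has error at most $\alpha$ under $P_{B,\hat\theta}$. If none exists, choose it arbitrarily. By Lemma 3, success implies $\langle\hat\theta,\theta\rangle\ge1/2$.

The reference experiment accesses $\theta$ only through at most $r$ adaptively chosen linear measurements. Add $\hat\theta$ as a last measurement, orthonormalize the directions, and pad their number to $r+1$. Given the earlier results, the unmeasured component of $\theta$ is rotation invariant in the unmeasured subspace. By induction, the results have the same joint law as the first $r+1$ coordinates of $\theta$. On success, their Euclidean norm is at least $1/2$.

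The unit sphere of $\mathbb R^{r+1}$ has a $1/2$-net of size at most $5^{r+1}$. A vector of norm at least $1/2$ has inner product at least $1/4$ with some point of this net. For each fixed unit vector $v$, the spherical cap bound [23] states that $\Pr[\langle v,\theta\rangle\ge t]\le e^{-mt^2/2}$. The reference success probability is thus at most $5^{r+1}e^{-m/32}$.

Since $r\le m/400$, the real probability of success outside $\mathcal E$ is at most

$$e^{3r}\,5^{r+1}e^{-m/32}\le5e^{-m/60}.\qquad∎$$
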